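# Minimax Rates and Tuning-Free Algorithms for Conditional Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional meta-learning uses $T$ past tasks, with $n$ points each, to learn a map from a task's side information to the bias of an inner algorithm. For convex Lipschitz losses, the known excess risk bound is of order $\mathrm{Var}/\sqrt n+B/\sqrt T$. Here $\mathrm{Var}$ is the root mean square distance between the targets and a conditioning function of norm $B$, and both must be known in advance. We show that neither term is optimal. For every law of this distance, the minimax excess risk is of order $\mathrm{Dis}/\sqrt n+B/\sqrt{nT}$. The dispersion $\mathrm{Dis}$ is an Orlicz-type norm that can be arbitrarily smaller than $\mathrm{Var}$. We then give a convex meta-algorithm that knows neither quantity, and we prove that the logarithmic factors it pays are necessary. The analysis covers kernels, and the rate extends to nonlinear classes of conditioning functions.

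## 1 Introduction

Biased regularization and fine-tuning share information between tasks through a vector from which each task is learned [2, 3, 4]. Denevi, Pontil and Ciliberto [1] let this vector depend on side information. Their main theorem bounds the excess transfer risk by $O(\mathrm{Var}/\sqrt n+B/\sqrt T)$, with hyper-parameters that depend on $\mathrm{Var}$ and $B$. They leave open both automatic tuning and the analysis with kernels.

The closest results concern a single bias vector. On a bounded domain, Khodak, Balcan and Talwalkar [4, Thm. 3.2] obtain the rate $\tilde O\big((V+\min\{(1+1/V)T^{-1/2},T^{-1/4}\})/\sqrt n\big)$, where $V^2$ is the variance of the *empirical* minimizers. Their rate is faster when $V$ is known. Denevi, Stamos and Pontil [5] use coin betting at both levels. Their leading term averages $r\sqrt{\log(1+cn^2r^2)}$ over the distances $r$ to the bias, with $c$ set by the user. This is the nearest antecedent of our dispersion. They obtain a faster second term for multi-task learning, while their meta-learning variant keeps the standard one.

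Lower bounds are known in the worst case for a given variance [6] and for Gaussian linear regression [7]. Later work treats Gibbs algorithms with bounded losses [8], piecewise Lipschitz losses [9], and outlier tasks under curvature assumptions [10]. To our knowledge, the optimal rate for a given law of the distances has not been determined, even without side information.

**Contributions and organization.** After fixing the setting in Sec. 2, we make four contributions. First, in Sec. 3, we introduce the dispersion and show that it controls the risk of any conditioning function. Second, in Sec. 4, we improve both terms of the bound in [1] and remove the need for tuning (Thm. 6, our main result). Third, in Sec. 5, we prove a matching lower bound for every law of the distances and determine the cost of not knowing the parameters. Fourth, in the same section, we extend the rate to nonlinear classes. Sec. 6 concludes, and the appendix contains the remaining proofs.

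## 2 Conditional meta-learning

This section recalls the setting of [1] and describes our inner algorithm.

**Tasks and environments.** A task $\mu$ is a distribution on $\mathbb R^d\times\mathbb R$, with risk $\mathcal R_\mu(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$ and a measurably chosen minimizer $w_\mu$. A dataset $Z\sim\mu^n$ has empirical risk $\mathcal R_Z$. An environment $\rho$ is a distribution of pairs $(\mu,s)$, where $s\in\mathcal S$ is side information. Given $\mu$, the dataset is independent of $s$.

We observe $(s_t,Z_t)_{t=1}^T$ from i.i.d. tasks $\mu_t$ and compare with $\mathcal E^*_\rho=\mathbb E\,\mathcal R_\mu(w_\mu)$. Throughout, $\|w_\mu\|$ and $\ell(0,y)$ are integrable and the following assumptions hold.

**Assumption 1.** Each $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\|x\|\le R$.

**Assumption 2.** The feature map $\Phi$ sends $\mathcal S$ to a separable Hilbert space, and $\|\Phi(s)\|\le K$.

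**Conditioning functions.** Let $\mathcal T_\Phi$ be the set of functions $\tau=M\Phi(\cdot)+b$ with $M$ Hilbert–Schmidt. We normalize by
$$\phi(s)=\frac{(\Phi(s),1)}{\sqrt{K^2+1}},\qquad U=\sqrt{K^2+1}\,(M,b),\qquad c_n=\frac{LR}{\sqrt n}.$$
Then $\tau=U\phi(\cdot)$ and $\|\phi(s)\|\le1$. Norms of operators are Hilbert–Schmidt norms. For any $\tau:\mathcal S\to\mathbb R^d$, put
$$r_\tau=\|w_\mu-\tau(s)\|,\qquad \mathrm{Var}_\rho(\tau)=(\mathbb E\,r_\tau^2)^{1/2}.$$
In this notation, the excess risk bound of [1, Thm. 4] is
$$c_n\Big(2\,\mathrm{Var}_\rho(\tau)+\sqrt n\,\frac{\|U\|}{\sqrt T}\Big).\tag{1}$$

**Inner algorithm.** We use a version of the normal-potential algorithm of McMahan and Orabona [11], with a bias $\theta\in\mathbb R^d$ and a scale $\eta\ge0$. Define
$$F_\beta(a)=\beta^{-1/2}e^{a^2/(2\beta)},\qquad \psi(a)=F_2(a)-1=\frac{e^{a^2/4}}{\sqrt2}-1.$$
Start from $z^{(0)}=0$. For $i=1,\dots,n$, let $\alpha_i=1+i/n$ and $a_i=\|z^{(i-1)}\|$, and set
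$$v_i=\sqrt n\,e^{\frac1{2n\alpha_i}}F_{\alpha_i}(a_i)\sinh\Big(\frac{a_i}{\alpha_i\sqrt n}\Big)\frac{z^{(i-1)}}{a_i},\qquad w_i=\theta+\eta v_i,\qquad z^{(i)}=z^{(i-1)}-\frac{g_i}{\sqrt n}.\tag{2}$$
Here $v_i=0$ if $a_i=0$, and $LR\,g_i$ is a subgradient of $\ell(\langle x_i,\cdot\rangle,y_i)$ at $w_i$. The output is $A(\theta,\eta,Z)=\frac1n\sum_iw_i$, and the transfer risk is
$$\mathcal E_\rho(\tau,\eta)=\mathbb E\,\mathcal R_\mu\big(A(\tau(s),\eta,Z)\big).$$

The next lemma is a guarantee of the type given in [11]. App. A proves it with our constants.

**Lemma 1 (Inner potential).** *For any vectors $g_i$ of norm at most one, the recursion (2) satisfies $\|z^{(n)}\|\le\sqrt n$ and $n^{-1/2}\sum_i\langle g_i,v_i\rangle\le-\psi(\|z^{(n)}\|)$.*

By convexity of the loss, Lemma 1 gives, for every $w$,
$$\frac1n\sum_{i=1}^n\ell(\langle x_i,w_i\rangle,y_i)\le\mathcal R_Z(w)+c_n\big[\langle z^{(n)},w-\theta\rangle-\eta\,\psi(\|z^{(n)}\|)\big].\tag{3}$$
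Since $w_i$ depends only on the first $i-1$ points, Jensen's inequality also gives
$$\mathbb E_Z\,\mathcal R_\mu(A(\theta,\eta,Z))\le\mathbb E_Z\,\frac1n\sum_{i=1}^n\ell(\langle x_i,w_i\rangle,y_i).\tag{4}$$

## 3 The advantage of the dispersion

We now define the quantity that replaces the variance. Call a random variable $\zeta$ *admissible* if $0\le\zeta\le\sqrt n$ and $\mathbb E\,\psi(\zeta)\le0$, that is, $\mathbb E\,e^{\zeta^2/4}\le\sqrt2$. The *dispersion* of an integrable $r\ge0$ is
$$\mathrm{Dis}(r)=\sup\big\{\mathbb E[r\zeta]:\ \zeta\text{ admissible}\big\},\tag{5}$$
where the supremum runs over joint laws. It depends only on $n$ and on the law $\nu$ of $r$. We also write $\mathrm{Dis}(\nu)$, and $\mathrm{Dis}_\rho(\tau)=\mathrm{Dis}(r_\tau)$. Its dual description uses
$$\Omega(r,\eta)=\max_{0\le a\le\sqrt n}\{ra-\eta\,\psi(a)\}.$$

**Lemma 2 (Properties of the dispersion).** *The dispersion is subadditive and monotone under stochastic domination, and*
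$$\mathbb E\,r\le\mathrm{Dis}(r)\le1.18\,(\mathbb E\,r^2)^{1/2}.$$
*Moreover, there is $\eta_\nu\ge0$ such that $\mathbb E\,\Omega(r,\eta_\nu)\le\mathrm{Dis}(\nu)$.*

**Proof.** Since $\psi$ is convex, conditional expectations of admissible variables are admissible. So $\zeta$ may be taken on any probability space carrying $r$, which gives subadditivity and, by coupling, monotonicity. The constant $1$ is admissible, which gives the lower bound. Every admissible $\zeta$ has $\mathbb E\zeta^2\le2\log2<1.18^2$ by Jensen's inequality, which gives the upper bound.

For the last claim, let $f(c)=\sup\{\mathbb E[r\zeta]:0\le\zeta\le\sqrt n,\ \mathbb E\psi(\zeta)\le c\}$. This function is finite, concave and nondecreasing on $[\psi(0),\infty)$. As $\psi(0)<0$, it has a supergradient $\eta_\nu\ge0$ at $0$. Hence $\mathbb E[r\zeta]\le\mathrm{Dis}(\nu)+\eta_\nu\mathbb E\psi(\zeta)$ for all $\zeta\in[0,\sqrt n]$. Take $\zeta$ to be the maximizer in $\Omega(r,\eta_\nu)$. ∎

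**Theorem 3 (Excess risk of a fixed conditioning function).** *If $r_\tau$ is integrable with law $\nu$, then $\mathcal E_\rho(\tau,\eta_\nu)-\mathcal E_\rho^*\le c_n\mathrm{Dis}_\rho(\tau)$.*

**Proof.** For $w=w_\mu$ and $\theta=\tau(s)$, the bracket in (3) is at most $\Omega(r_\tau,\eta_\nu)$. Apply (4) and Lemma 2. ∎

**Dispersion vs variance.** We will often use the inequality
$$ua-ce^{a^2}\le u\sqrt{\log(1+u/c)}\qquad(a,u\ge0,\ c>0).\tag{6}$$
To check it, call the square root $a_0$. The case $a\le a_0$ is clear, and otherwise $ce^{a^2}\ge ce^{a_0^2}e^{(a-a_0)^2}\ge u(a-a_0)$. In particular, for every $\eta>0$,
$$\mathrm{Dis}(r)\le\mathbb E\,\Omega(r,\eta)\le\eta+2\,\mathbb E\big[r\sqrt{\log(1+3r/\eta)}\big].$$
So the dispersion is close to a first moment. Two examples show the gain.

**Example 1 (Outlier tasks).** Let $r_\tau=v$ with probability $p$, and $r_\tau=0$ otherwise. An admissible $\zeta$ satisfies $\mathbb E[e^{\zeta^2/4}\mid r_\tau=v]\le1+(\sqrt2-1)/p$. By Jensen's inequality,
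$$\mathrm{Dis}_\rho(\tau)\le2pv\sqrt{\log\big(1+\tfrac1{2p}\big)},\qquad\text{while}\qquad\mathrm{Var}_\rho(\tau)=v\sqrt p.$$
The ratio tends to zero with $p$.

**Example 2 (Heavy tails).** Let $\mathbb P(r_\tau>u)=u^{-3/2}$ for $u\ge1$. Then (1) is infinite, while the dispersion is bounded uniformly in $n$.

## 4 Conditional meta-learning algorithm

In this section we learn the conditioning function and the scale together.

**The convex surrogate problem.** As in [1, 2], we minimize a convex surrogate of the transfer risk. Ours is
$$\mathcal L(\theta,\eta,Z)=\max_{\|z\|\le\sqrt n}\ \inf_{w}\Big\{\mathcal R_Z(w)+c_n\big[\langle z,w-\theta\rangle-\eta\,\psi(\|z\|)\big]\Big\}.\tag{7}$$
This is the dual of empirical risk minimization with the biased regularizer $c_n\Omega(\|w-\theta\|,\eta)$. The infimum is concave and upper semicontinuous in $z$, and it is finite for $z\in-\partial\mathcal R_Z(0)/c_n$. Hence the maximum is attained. Let $z(\theta,\eta,Z)$ be the maximizer of least norm.

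**Proposition 4 (Reduction to linear losses).** *Let $U_t$ and $\eta_t\ge0$ be bounded functions of the first $t-1$ observations. Put*
$$\phi_t=\phi(s_t),\qquad z_t=z(U_t\phi_t,\eta_t,Z_t),\qquad\psi_t=\psi(\|z_t\|),$$
*and let $\bar\tau=\frac1T\sum_tU_t\phi(\cdot)$ and $\bar\eta=\frac1T\sum_t\eta_t$. For any $U$, with $r_t=\|w_{\mu_t}-U\phi_t\|$,*
$$\mathbb E\,\mathcal E_\rho(\bar\tau,\bar\eta)-\mathcal E_\rho^*\le\frac{c_n}T\,\mathbb E\sum_{t=1}^T\Big[r_t\|z_t\|+\langle z_t,(U-U_t)\phi_t\rangle-\eta_t\psi_t\Big].\tag{8}$$

**Proof.** Taking the infimum over $w$ in (3) and using (4) gives $\mathbb E_Z\mathcal R_\mu(A(\theta,\eta,Z))\le\mathbb E_Z\mathcal L(\theta,\eta,Z)$. The surrogate is a maximum of affine functions of $(\theta,\eta)$, so it is jointly convex. Since $(U_t,\eta_t)$ is independent of task $t$,
$$\mathbb E\,\mathcal E_\rho(\bar\tau,\bar\eta)\le\frac1T\sum_t\mathbb E\,\mathcal L(U_t\phi_t,\eta_t,Z_t).$$
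Now choose $w=w_{\mu_t}$ in (7), and use $\langle z_t,w_{\mu_t}-U\phi_t\rangle\le r_t\|z_t\|$ and $\mathbb E\,\mathcal R_{Z_t}(w_{\mu_t})=\mathcal E_\rho^*$. ∎

The factor $\sqrt n$ in (1) corresponds to the worst-case estimate $\|z_t\|\le\sqrt n$. The last term of (8) lets us avoid it, because it is very negative when $z_t$ is large.

**Theorem 5 (Excess risk with known parameters).** *Let $\tau=U\phi(\cdot)$ with $\|U\|\le B$, and let $r_\tau$ be stochastically dominated by a law $\nu$ with finite mean. Set $\gamma=B/\sqrt{2T\log2}$ and*
$$U_1=0,\qquad U_{t+1}=U_t+\gamma z_t\phi_t^\top,\qquad\eta_t=\eta_\nu+2\gamma.$$
*Then*
$$\mathbb E\,\mathcal E_\rho(\bar\tau,\bar\eta)-\mathcal E_\rho^*\le\frac{LR}{\sqrt n}\Big(\mathrm{Dis}(\nu)+\frac{1.18\,B}{\sqrt T}\Big).$$

**Proof.** Expand $\|U_{t+1}-U\|^2$, sum over $t$, and use $\|z_t\|^2=2\log2+4\log(1+\psi_t)\le2\log2+4\psi_t$. This gives
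$$\sum_t\langle z_t,(U-U_t)\phi_t\rangle\le\frac{B^2}{2\gamma}+\frac\gamma2\sum_t\|z_t\|^2\le B\sqrt{2T\log2}+2\gamma\sum_t\psi_t.$$
If $B=0$, both ends are zero. The sum in (8) is therefore at most $\sum_t\Omega(r_t,\eta_\nu)+1.18\,B\sqrt T$. Since $\Omega$ is nondecreasing in $r$, Lemma 2 concludes the proof. ∎

**The tuning-free estimator.** Alg. 1 adds two scales, in the spirit of [13]. The first, $\eta_t'$, adapts to the dispersion. It is the amount invested by a discretized universal portfolio [12] in an asset with returns $\psi_t$. The second, $\eta_t''$, pays for learning $U$ with a normal potential.

> **Algorithm 1** (Tuning-free meta-algorithm)
>
> **Input** any $\epsilon>0$
>
> **Initialization** $S_0=0$, $J=\lceil\log_2(2T)\rceil$, and $W_{0,j}=\epsilon\sqrt T/J$ for $j=1,\dots,J$
>
> **For** $t=1$ to $T$
>
> 1. Let $\beta_t=8(T+t)$, $\ p_t=\sqrt8\,\epsilon T\,F_{\beta_t}(\|S_{t-1}\|)$, $\ m_t=2/\beta_t+2\|S_{t-1}\|^2/\beta_t^2$
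> 2. Let $\eta_t'=\sum_j2^{-j}W_{t-1,j}$ and $\eta_t''=2p_te^{m_t}\min\{m_t,1\}$
> 3. Set $U_t=p_tS_{t-1}/\beta_t$ and $\eta_t=\eta_t'+\eta_t''$
> 4. Observe $(s_t,Z_t)$ and compute $z_t=z(U_t\phi_t,\eta_t,Z_t)$
> 5. Update $S_t=S_{t-1}+z_t\phi_t^\top$ and $W_{t,j}=W_{t-1,j}(1+2^{-j}\psi_t)$
>
> **Return** $\bar\tau=\frac1T\sum_tU_t\phi(\cdot)$ and $\bar\eta=\frac1T\sum_t\eta_t$

**Theorem 6 (Excess risk of Alg. 1).** *For every $\tau=U\phi(\cdot)\in\mathcal T_\Phi$, with $B=\|U\|$, $D=\mathrm{Dis}_\rho(\tau)$ and $V=\mathrm{Var}_\rho(\tau)\in[0,\infty]$, the output of Alg. 1 satisfies*
$$\mathbb E\,\mathcal E_\rho(\bar\tau,\bar\eta)-\mathcal E_\rho^*\le\frac{LR}{\sqrt n}\left(D+\Gamma+\frac{6B\sqrt{\log(1+8B/\epsilon)}+2\epsilon}{\sqrt T}\right),$$
*where*
$$\Gamma=\min\left\{V\sqrt{\frac{12\log(1+7JV/\epsilon)}T},\ \ D\sqrt{18+\frac{6\log(1+D/\epsilon)}{\log(1+T)}}\right\}.$$

**Proof.** The iterates are bounded because $\|z_t\|\le\sqrt n$, so Prop. 4 applies. Split the sum in (8) as
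$$\underbrace{\langle S_T,U\rangle-\sum_t\big(\langle z_t,U_t\phi_t\rangle+\eta_t''\psi_t\big)}_{\rm I}\ +\ \underbrace{\sum_t\big(r_t\|z_t\|-\eta_t'\psi_t\big)}_{\rm II}.$$

*Term I.* By Lemma 10 in App. B and by (6),
$${\rm I}\le B\|S_T\|-\epsilon\sqrt{T/2}\,e^{\|S_T\|^2/(32T)}+\epsilon\sqrt T\le B\sqrt{32T\log(1+8B/\epsilon)}+\epsilon\sqrt T.$$

*Term II.* Lemma 11 in App. B gives a decomposition $\|z_t\|=\zeta_t+\delta_t$, with $\zeta_t,\delta_t\ge0$ and $\sum_t\psi(\zeta_t)\le0$, such that
$$\sum_t\eta_t'\psi_t\ge c\,e^{\Delta^2/12}-\epsilon\sqrt T,\qquad\text{where}\quad\Delta^2=\sum_t\delta_t^2,\quad c=\frac{\epsilon\sqrt T}{2J}.$$
Let $\iota$ be an independent uniform index in $\{1,\dots,T\}$. Then $r_\iota$ has the law of $r_\tau$ and $\zeta_\iota$ is admissible, so $\mathbb E\sum_tr_t\zeta_t\le TD$. Define $a\ge0$ by $e^{a^2}=\mathbb E\,e^{\Delta^2/12}$. We obtain
$$\mathbb E\,{\rm II}\le TD+\epsilon\sqrt T+H,\qquad H=\mathbb E\sum_tr_t\delta_t-ce^{a^2}.$$
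It remains to show that $H\le T\Gamma$.

*First bound on $H$.* The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sum_tr_t\delta_t\le V\sqrt{T\,\mathbb E\Delta^2}\le V\sqrt{12T}\,a$. By (6), $H\le V\sqrt{12T\log(1+7JV/\epsilon)}$.

*Second bound on $H$.* Let $k=\max\{\sqrt3,\ a\sqrt{6/\log(1+T)}\}$. The function $e^x-1$ is superadditive on $[0,\infty)$, and $3/k^2\le1$. Hence
$$\mathbb E\sum_t\big(e^{\delta_t^2/(4k^2)}-1\big)\le\mathbb E\,e^{\Delta^2/(4k^2)}-1\le e^{3a^2/k^2}-1\le\sqrt{1+T}-1\le(\sqrt2-1)T.$$
So $\delta_\iota/k$ is admissible, and $H\le kTD-ce^{a^2}$. If $k=\sqrt3$, we are done. Otherwise apply (6) with $u=TD\sqrt{6/\log(1+T)}$. Since $J\le T$,
$$u/c\le6T^{3/2}D/\epsilon\le(1+T)^3D/\epsilon.$$
Thus $H\le u\sqrt{3\log(1+T)+\log(1+D/\epsilon)}$, which is the second bound. ∎

**Proposed bound vs the bound of [1].** By Lemma 2, Thm. 5 implies the bound $1.18\,c_n(V+B/\sqrt T)$. This is smaller than (1) for all $n\ge2$, and it gains a factor of order $\sqrt n$ in the second term. By Ex. 1 and Ex. 2, the gain in the first term is also unbounded. The improvement in the second term is available to the algorithm of [1] as well, once it is tuned differently (App. C).

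**Tuning-free vs tuned estimator.** If $V<\infty$, then $\Gamma\to0$ as $T\to\infty$, so Alg. 1 recovers Thm. 3 with the same constant. With no second moment, we still have $\Gamma\le5D$ as soon as $T\ge D/\epsilon$.

**Proposed estimator vs unconditional and independent learning.** Thm. 6 holds for all $\tau$ at once, including constant functions and zero. One run therefore competes with both baselines, whereas (1) needs a different tuning for each.

**Remark 1 (Kernels).** Each $U_t$ is a multiple of $\sum_{j<t}z_j\phi_j^\top$, so Alg. 1 needs only kernel evaluations. Suppose that $\mathbb E\|w_\mu\|^2<\infty$ and that $\mathcal T_\Phi$ is dense in the space $L^2$ of square-integrable conditioning functions. By Lemma 2, $\mathrm{Dis}_\rho$ is Lipschitz on $L^2$. Hence Thm. 6 gives
$$\limsup_{T\to\infty}\ \mathbb E\,\mathcal E_\rho(\bar\tau,\bar\eta)-\mathcal E_\rho^*\le c_n\inf_{\tau\in L^2}\mathrm{Dis}_\rho(\tau).$$
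The best conditioning function need not belong to $\mathcal T_\Phi$.

**Remark 2 (Fine-tuning).** Solving (7) can be avoided. Take $z_t$ to be the vector $z^{(n)}$ produced by (2) on task $t$, and return $(U_t,\eta_t)$ for a uniformly random $t$. Then (8) follows directly from (3) and (4). The rest of the analysis uses only $\|z_t\|\le\sqrt n$, so Thms. 5 and 6 hold unchanged. With $k$ features, this variant costs $O(nd+kd+\log T)$ per task.

## 5 Minimax rates

We now compare with arbitrary learners. A learner is any possibly randomized map from $(s_t,Z_t)_{t\le T}$ and the data $(s,Z)$ of a new task to a vector $\hat w$.

Fix a law $\nu$ on $[0,\infty)$ with finite mean and a class $\mathcal F$ of conditioning functions. Let $\mathcal P(\nu,\mathcal F)$ contain the environments in which $r_\tau$ is stochastically dominated by $\nu$ for some $\tau\in\mathcal F$. Define
$$\mathfrak M(\nu,\mathcal F)=\inf_{\hat w}\ \sup_{\rho\in\mathcal P(\nu,\mathcal F)}\big(\mathbb E\,\mathcal R_\mu(\hat w)-\mathcal E_\rho^*\big),\qquad\mathcal F_B=\{U\phi(\cdot):\|U\|\le B\}.$$
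The upper bounds below hold for every loss satisfying Asm. 1. The lower bounds use $\ell(a,y)=L|a-y|$ and hold already for $d=1$. In Thms. 7 and 8, we assume that $\|\Phi(s_0)\|=K$ for some $s_0$. The proofs are in App. D and App. E.

**Theorem 7 (Minimax rate for every law).** *For all $\nu$, $B$, $n$ and $T$,*
$$\frac{LR}{31\sqrt n}\Big(\mathrm{Dis}(\nu)+\frac B{\sqrt T}\Big)\le\mathfrak M(\nu,\mathcal F_B)\le\frac{LR}{\sqrt n}\Big(\mathrm{Dis}(\nu)+\frac{1.18\,B}{\sqrt T}\Big).$$

So no other functional of the law of $r_\tau$ improves on the dispersion by more than a constant factor. The next result concerns learners that know neither $\nu$ nor $B$.

**Theorem 8 (Price of adaptivity).** *Suppose that a learner has excess risk at most $c_n\epsilon/\sqrt T$ whenever $w_\mu\equiv0$. Let $B,D\ge32\epsilon$ and $h(a)=2\sqrt{\log(a/(24\epsilon))}$.*

*(a) In some environment with $r_\tau=0$ for a $\tau\in\mathcal F_B$, its excess risk is at least*
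$$\frac{c_nB}{24\sqrt T}\min\{h(B),\sqrt{nT}\}.$$

*(b) In some environment with $\mathrm{Dis}_\rho(0)\le D$, its excess risk is at least*
$$\frac{c_nD}{52\sqrt{\log(1+T)}}\min\{h(D),\sqrt n\}.$$

Alg. 1 satisfies the hypothesis with $2\epsilon$ in place of $\epsilon$. Hence the logarithmic factors multiplying $B$ and $D$ in Thm. 6 are necessary, in the ranges $\log(B/\epsilon)\lesssim nT$ and $\log(D/\epsilon)\lesssim n$. Part (a) transfers the lower bound of Carmon and Hinder [14, Thm. 1] to our setting.

**Nonlinear conditioning functions.** With independent uniform signs $\sigma_t$, define
$$\mathfrak R_k(\mathcal F)=\sup_{s_t\in\mathcal S,\ \|u_t\|\le1}\ \mathbb E\sup_{\tau\in\mathcal F}\frac1k\sum_{t=1}^k\sigma_t\langle u_t,\tau(s_t)\rangle.$$

**Theorem 9 (General classes).** *Let $\mathcal F$ be countable and uniformly bounded. Suppose that $\mathfrak R_k(\mathcal F)\le Ck^{-\omega}$ for all $k\ge1$, where $0<\omega\le1/2$. Then*
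$$\mathfrak M(\nu,\mathcal F)\le c_n\big(2\,\mathrm{Dis}(\nu)+6\,CT^{-\omega}\big).$$
*For all $C$, $\omega$ and $T$, some such class has $\mathfrak M(\nu,\mathcal F)\ge c_n(\mathrm{Dis}(\nu)+CT^{-\omega})/57$.*

Countability serves only to ensure measurability. Unlike Alg. 1, the learner behind Thm. 9 stores all past data and solves a possibly non-convex problem for each new task.

## 6 Conclusion

We determined the minimax excess risk of conditional meta-learning with convex Lipschitz losses, up to a universal constant and for every law of the distances to the conditioning function. One convex algorithm attains this rate without tuning, up to logarithmic factors that no learner can avoid. Our study is theoretical and includes no experiments. It remains open whether the rate of Thm. 9 can always be reached by a conditioning function fixed before the new task is seen.

## References

[1] G. Denevi, M. Pontil, C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine-tuning. arXiv:2008.10857, 2020.

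[2] G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

[3] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[4] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[5] G. Denevi, D. Stamos, M. Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.

[6] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

[7] M. Konobeev, I. Kuzborskij, C. Szepesvári. A distribution-dependent analysis of meta-learning. ICML, 2021.

[8] C. Riou, P. Alquier, B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.

[9] J. Guan, H. Xiong. Improved regret bounds for non-convex online-within-online meta learning. ICLR, 2024.

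[10] Y. Duan, K. Wang. Adaptive and robust multi-task learning. Annals of Statistics, 2023.

[11] H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. COLT, 2014.

[12] T. Cover. Universal portfolios. Mathematical Finance, 1991.

[13] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

[14] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

[15] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978, 2023.

[16] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.

[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.

[18] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

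# Appendix

App. A proves Lemma 1, and App. B proves the two lemmas used for Thm. 6. App. C revisits the algorithm of [1]. App. D proves Thms. 7 and 8, and App. E proves Thm. 9.

## A Guarantee for the inner algorithm

For $0<h<\beta$, we have $1-h/\beta\le e^{-h/\beta}$ and $1/\beta+h/\beta^2\le1/(\beta-h)$. Therefore
$$F_\beta(a)\exp\Big(\frac h{2\beta}+\frac{ha^2}{2\beta^2}\Big)\le F_{\beta-h}(a).\tag{9}$$

**Proof of Lemma 1.** The norm bound is the triangle inequality. Fix $i$, and let $u=a_i/(\alpha_i\sqrt n)$ and $q=\langle g_i,z^{(i-1)}\rangle/a_i\in[-1,1]$, with $q=0$ if $a_i=0$. Then $\|z^{(i)}\|^2\le a_i^2-2a_iq/\sqrt n+1/n$. Also, $e^{-uq}\le\cosh u-q\sinh u$ by convexity. Hence
$$F_{\alpha_i}(\|z^{(i)}\|)\le F_{\alpha_i}(a_i)\,e^{\frac1{2n\alpha_i}}(\cosh u-q\sinh u)\le F_{\alpha_{i-1}}(a_i)-\frac{\langle g_i,v_i\rangle}{\sqrt n}.$$
The last step uses $\cosh u\le e^{u^2/2}$ and (9) with $h=1/n$. Sum over $i$, noting that $\alpha_0=1$, $\alpha_n=2$ and $F_1(0)=1$. ∎

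## B Lemmas used in Sec. 4

Both lemmas hold for an arbitrary sequence $z_1,\dots,z_T$ fed to Alg. 1.

**Lemma 10 (Learning the conditioning function).**
$$\sum_t\big(\langle z_t,U_t\phi_t\rangle+\eta_t''\psi_t\big)\ge\epsilon\sqrt{T/2}\,e^{\|S_T\|^2/(32T)}-\epsilon\sqrt T.$$

**Proof.** Let $P_t=\sqrt8\,\epsilon T\,F_{\beta_t}(\|S_t\|)$, with $\beta_0=8T$. The right side equals $P_T-P_0$, so it suffices to bound each increment.

Fix $t$ and abbreviate $\beta=\beta_t\ge16$, $m=m_t$, $\xi=\|z_t\|$ and $y=\|S_{t-1}\|/\beta$. Let $q=\langle z_t,S_{t-1}\phi_t\rangle/\beta$, so that $|q|\le y\xi$. Expanding $\|S_t\|^2$ and using $e^{\xi^2/(2\beta)-q}\ge1-q$, we get
$$\frac{P_t}{p_t}\le e^{\xi^2/(2\beta)+q}\le2G-1+q,\qquad G=e^{\xi^2/(2\beta)}\cosh(y\xi).$$

We claim that $G\le e^m(1+\min\{m,1\}\psi_t)$. If $m\le1$, concavity of $x^m$ gives
$$G\le e^{m\xi^2/4}=2^{m/2}(1+\psi_t)^m\le e^m(1+m\psi_t).$$
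If $m>1$, we use $y\xi\le\frac7{32}\xi^2+\frac87y^2$, $\frac1{2\beta}\le\frac1{32}$ and $y^2\le m/2$ to get
$$G\le e^{\xi^2/4+4m/7}=\sqrt2\,e^{4m/7}(1+\psi_t)\le e^m(1+\psi_t).$$

Since $2e^m-1\le e^{2m}$, the claim yields $P_t\le p_te^{2m}+\langle z_t,U_t\phi_t\rangle+\eta_t''\psi_t$. Finally, $p_te^{2m}\le P_{t-1}$ by (9) with $h=8$. ∎

The second lemma says that the portfolio grows exponentially in the squared distance from $(\|z_t\|)_t$ to the convex set $\{\zeta:\sum_t\psi(\zeta_t)\le0\}$. Its form is modelled on Talagrand's convex distance inequality [17].

**Lemma 11 (Learning the scale).** *There are $\zeta_t,\delta_t\ge0$, measurable in $(z_1,\dots,z_T)$, such that $\|z_t\|=\zeta_t+\delta_t$, $\sum_t\psi(\zeta_t)\le0$ and*
$$\sum_t\eta_t'\psi_t\ge\epsilon\sqrt T\Big(\frac1{2J}\exp\Big(\frac1{12}\sum_t\delta_t^2\Big)-1\Big).$$

**Proof.** The function $X(a)=\sum_t\log(1+a\psi_t)$ is smooth and concave on $[0,1]$, and $X(0)=0$. Let $a^*$ be its smallest maximizer. Put $X^*=X(a^*)\ge0$ and $l_t=\log(1+a^*\psi_t)$.

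*Step 1: the gain is exponential in $X^*$.* If $a^*\ge2^{-J}$, some grid point $2^{-j}$ lies in $[a^*/2,a^*]$, and concavity gives $X(2^{-j})\ge X^*/2$. If $a^*<2^{-J}$, then
$$1+2^{-J}\psi_t=(1-2^{-J})+2^{-J}(1+\psi_t)\ge(1-2^{-J})(1+a^*\psi_t).$$
Since $(1-2^{-J})^T\ge1/2$, this gives $X(2^{-J})\ge X^*-\log2$. In both cases, telescoping yields
$$\epsilon\sqrt T+\sum_t\eta_t'\psi_t=\sum_jW_{T,j}=\frac{\epsilon\sqrt T}J\sum_je^{X(2^{-j})}\ge\frac{\epsilon\sqrt T}{2J}e^{X^*/2}.$$

*Step 2: the decomposition.* By optimality of $a^*$, for all $a\in[0,1]$,
$$\sum_t(1+a\psi_t)e^{-l_t}=T+(a-a^*)X'(a^*)\le T.\tag{10}$$
Define $\zeta_t=(\|z_t\|^2-4\max\{l_t,0\})^{1/2}$ and $\delta_t=\|z_t\|-\zeta_t$. If $l_t>0$, then $l_t\le\log(1+\psi_t)=\|z_t\|^2/4-\frac12\log2$. So $\zeta_t$ is well defined, and in this case $\zeta_t\ge c_0:=\sqrt{2\log2}$. Moreover, $1+\psi(\zeta_t)\le(1+\psi_t)e^{-l_t}$ for every $t$. Thus (10) with $a=1$ gives $\sum_t\psi(\zeta_t)\le0$.

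*Step 3: $X^*$ controls the remainder.* By (10) with $a=0$,
$$X^*=\sum_tl_t\ge\sum_t\big(l_t+e^{-l_t}-1\big),$$
and every summand on the right is nonnegative. If $l_t\le0$, then $\delta_t=0$. If $l_t>0$, then $4l_t=\delta_t(2\zeta_t+\delta_t)\ge\delta_t(2c_0+\delta_t)$.

For $l\ge0$, the inequality $\tanh(l/2)\le l/2$ rearranges to $l+e^{-l}-1\ge l^2/(2+l)$, whose right side is increasing. Hence, when $l_t>0$,
$$l_t+e^{-l_t}-1\ge\frac{\delta_t^2}4\cdot\frac{8\log2+4c_0\delta_t+\delta_t^2}{8+2c_0\delta_t+\delta_t^2}\ge\frac{\log2}4\,\delta_t^2\ge\frac{\delta_t^2}6.$$
So $X^*\ge\frac16\sum_t\delta_t^2$, and Step 1 concludes the proof. ∎

## C A sharper bound for the algorithm of [1]

With $\theta_t=M_t\Phi(s_t)+b_t$, Alg. 1 of [1] computes
$$w_t=\arg\min_w\ \mathcal R_{Z_t}(w)+\tfrac\lambda2\|w-\theta_t\|^2,\qquad h_t=\lambda(\theta_t-w_t).$$
Starting from zero, it subtracts $\gamma h_t(\Phi(s_t),1)^\top$ from $(M_t,b_t)$ at each step, and it returns the average iterate.

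**Proposition 12 (Quadratic regularization, retuned).** *Fix $\tau=U\phi(\cdot)$ with $V=\mathrm{Var}_\rho(\tau)\in(0,\infty)$ and $B=\|U\|>0$. Let $a=V/(2c_n)$ and $a'=B/(2c_n\sqrt T)$. With $\lambda=1/(a+a')$ and $\gamma=a'/(K^2+1)$, that algorithm has expected excess transfer risk at most $2c_n(V+B/\sqrt T)$.*

**Proof.** Since $h_t\in\partial\mathcal R_{Z_t}(w_t)$, the regularized minimum on task $t$ is at most
$$\mathcal R_{Z_t}(w_{\mu_t})+\langle h_t,\theta_t-\tau(s_t)\rangle+\langle h_t,\tau(s_t)-w_{\mu_t}\rangle-\frac{\|h_t\|^2}{2\lambda}.$$
As in Thm. 5, the first inner products sum to at most $B^2/(2a')+\frac{a'}2\sum_t\|h_t\|^2$. Each second inner product is at most $r_t^2/(2a)+\frac a2\|h_t\|^2$. All terms in $\|h_t\|^2$ cancel.

The regularized minimum is convex in the bias. For a fixed bias, the expected risk of the minimizer exceeds the expected regularized minimum by at most $2c_n^2/\lambda$ [1, App. A]. Averaging as in Prop. 4 therefore bounds the excess risk by
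$$\frac{V^2}{2a}+\frac{B^2}{2a'T}+2c_n^2(a+a')=2c_n\Big(V+\frac B{\sqrt T}\Big).\qquad∎$$

## D Proofs of the lower bounds

We take $d=1$; larger dimensions follow by using the first coordinate. Unless stated otherwise, the side information is $s_0$.

For $u\le v$ and $0<\delta<1$, define two tasks $\mu^\pm(u,v,\delta)$. The input is $x=R$. The label is $Rv$ with probability $(1\pm\delta)/2$, and $Ru$ otherwise. The unique minimizers are $v$ for $\mu^+$ and $u$ for $\mu^-$. As in [14], we test between them with unequal weights.

**Lemma 13 (Weighted two-point bound).** *Let $0<\zeta\le\sqrt N$ and $\delta=\zeta/\sqrt{17N}$. Suppose that an estimator sees $N$ i.i.d. points from $\mu^\pm(u,v,\delta)$, together with independent data whose law does not depend on the sign. For every $\lambda>0$, its expected excess risks $E^\pm$ satisfy*
$$E^++\lambda E^-\ge\frac{LR\,(v-u)\,\zeta}{\sqrt{17N}\,\big(1+e^{\zeta^2/4}/\lambda\big)}.$$

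**Proof.** Assume $u<v$, as the other case is trivial. Clipping the estimate to $[u,v]$ increases neither risk. On that interval, the excess risks are $LR\delta(v-w)$ and $LR\delta(w-u)$. Let $P$ and $Q$ be the laws of the $N$ labels under $\mu^+$ and $\mu^-$. Then
$$\frac{E^++\lambda E^-}{LR\delta(v-u)}\ge\sum\min\{P,\lambda Q\}\ge\mathbb E_P\frac1{1+P/(\lambda Q)}\ge\frac1{1+\mathbb E_P[P/Q]/\lambda}.$$
Since $\delta^2\le1/17$, we have $\mathbb E_P[P/Q]=\big(1+\frac{4\delta^2}{1-\delta^2}\big)^N\le e^{\zeta^2/4}$. ∎

**Proof of Thm. 7.** The upper bound is Thm. 5.

*The dispersion term.* Let $\pi$ be a joint law of $(r,\zeta)$ with $r\sim\nu$ and $\zeta$ admissible. We may assume $\zeta>0$: convex combinations with the constant $1$ are admissible, so this does not change the supremum in (5). Put $\lambda(\zeta)=e^{\zeta^2/4}/\mathbb E_\pi e^{\zeta^2/4}$.

Define an environment as follows. Draw $r'\sim\nu$ and a fair sign.

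- If the sign is $+$, draw $(r,\zeta)$ from $\pi$.
- If the sign is $-$, draw $(r,\zeta)$ from the tilted law $\lambda\,d\pi$.

The task is $\mu^\pm(-r',r,\zeta/\sqrt{17n})$. Its target is $r$ in the first case and $-r'$ in the second. So $|w_\mu|$ has law exactly $\nu$, and the environment belongs to $\mathcal P(\nu,\{0\})$.

Past tasks are independent of the new one. Apply Lemma 13 with $N=n$ for each value of $(r,\zeta,r')$. Since $e^{\zeta^2/4}/\lambda(\zeta)\le\sqrt2$, every learner has excess risk
$$\frac12\,\mathbb E_{\pi\otimes\nu}\big[E^++\lambda(\zeta)E^-\big]\ge\frac{c_n\,\mathbb E_\pi[r\zeta]}{2\sqrt{17}\,(1+\sqrt2)}\ge\frac{c_n\,\mathbb E_\pi[r\zeta]}{20}.$$
Taking the supremum over $\pi$ gives $\mathfrak M(\nu,\mathcal F)\ge c_n\mathrm{Dis}(\nu)/20$ whenever $0\in\mathcal F$.

*The norm term.* Consider the two environments that consist of the single task $\mu^\pm(-B,B,\delta)$. For $U=\pm B\phi(s_0)^\top$, we have $r_\tau=0$. Apply Lemma 13 with $N=n(T+1)\le2nT$, $\zeta=\sqrt2$ and $\lambda=1$. This gives
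$$\max\{E^+,E^-\}\ge\frac{c_nB}{\sqrt{17}\,(1+\sqrt e)\sqrt T}\ge\frac{c_nB}{11\sqrt T}.$$
Finally, use $\max\{a/20,b/11\}\ge(a+b)/31$. ∎

**Proof of Thm. 8.** (a) Let $\zeta=\min\{h(B),\sqrt{nT}\}\ge1$ and $\lambda=e^{\zeta^2/4}\le B/(24\epsilon)$. Use the single-task environments $\mu^\pm(0,B,\delta)$, with $N=n(T+1)$. By hypothesis, $E^-\le c_n\epsilon/\sqrt T$. Lemma 13 gives
$$E^+\ge\frac{c_nB}{\sqrt T}\Big(\frac\zeta{2\sqrt{34}}-\frac1{24}\Big)\ge\frac{c_nB\zeta}{24\sqrt T}.$$

(b) Let $\zeta=\min\{h(D),\sqrt n\}\ge1$ and $\lambda=e^{\zeta^2/4}\le D/(24\epsilon)$. Put $N=n$ and $v=DT/\sqrt{\log(1+T)}\ge D$. The environment draws $\mu^+(0,v,\delta)$ with probability $1/(2T)$, and $\mu^-(0,v,\delta)$ otherwise. By Ex. 1, $\mathrm{Dis}_\rho(0)\le D$.

Let $E^\pm$ be the excess risks on a new task $\mu^\pm$ when all past tasks equal $\mu^-$. By hypothesis, $E^-\le c_n\epsilon$. Lemma 13 gives
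$$E^+\ge\frac{c_nv\zeta}{2\sqrt{17}}-\frac{c_nD}{24}\ge\frac{c_nv\zeta}{13}.$$
With probability at least $1/(4T)$, all past tasks equal $\mu^-$ and the new task is $\mu^+$. The excess risk is therefore at least $c_nv\zeta/(52T)$. ∎

## E Proof of Thm. 9

We use the contraction inequality of [16, Lemma 5]. For real functions $f_0,f_1,\dots$ on a common set and $L$-Lipschitz maps $\ell_i$, it states that
$$\mathbb E\sup\Big\{f_0+\sum_i\sigma_i\,\ell_i\circ f_i\Big\}\le\mathbb E\sup\Big\{f_0+L\sum_i\sigma_if_i\Big\}.$$

**Upper bound.** We follow the reduction to multi-task learning in [15, Thm. 3.5]. Insert the new task at a uniformly random position among the past ones, and let $m=T+1$. With $\Omega_t=\Omega(\|w_t-\tau(s_t)\|,\eta_\nu)$, minimize
$$\sum_{t=1}^m\big[\mathcal R_{Z_t}(w_t)+2c_n\Omega_t\big]\qquad\text{over }\tau\in\mathcal F,\ w_1,\dots,w_m,$$
and return the vector of the new task.

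Since $c_n\Omega(r,\eta_\nu)\ge LRr-c_n\eta_\nu\psi(\sqrt n)$, the objective is bounded below and the suprema below are integrable. We use a measurable approximate minimizer. Its tolerance is arbitrarily small and disappears in the infimum defining $\mathfrak M$.

By exchangeability, the expected excess risk on the new task equals the expected average over all $m$ tasks. Compare the minimizer with $w_t=w_{\mu_t}$ and with the function $\tau$ witnessing $\rho\in\mathcal P(\nu,\mathcal F)$. By Lemma 2, the excess risk is at most
$$2c_n\mathrm{Dis}(\nu)+\frac1m\,\mathbb E\sup_{\tau,w}\sum_t\big[\mathcal R_{\mu_t}(w_t)-\mathcal R_{Z_t}(w_t)-2c_n\Omega_t\big].$$

Let $u_t=\sum_i\sigma_{ti}x_{ti}/(R\sqrt n)$, so that $\|u_t\|\le\sqrt n$. Symmetrize conditionally on $(\mu_t,s_t)_t$ and apply the contraction inequality. The second term is then at most
$$\frac{2c_n}m\,\mathbb E\sup_{\tau,w}\sum_t\big[\langle u_t,w_t\rangle-\Omega_t\big]\le\frac{2c_n}m\Big(\eta_\nu\sum_t\mathbb E\,\psi(\|u_t\|)+\mathbb E\sup_\tau\sum_t\langle u_t,\tau(s_t)\rangle\Big).$$
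Apply Lemma 1 with $g_i=-\sigma_{ti}x_{ti}/R$. Each $\langle g_i,v_i\rangle$ has mean zero, so $\mathbb E\,\psi(\|u_t\|)\le0$. In particular, $\mathbb P(\|u_t\|>a)\le\sqrt2\,e^{-a^2/4}$.

The remaining term is handled as in the multiplier inequality [18, Sec. 2.9]. Given the side information, the $u_t$ are independent and symmetric, so we may multiply them by fresh signs. Write $u_t=\int_0^\infty\mathbf 1\{\|u_t\|>a\}\,\frac{u_t}{\|u_t\|}\,da$, and let $N_a$ count the $t$ with $\|u_t\|>a$. By Jensen's inequality and $1-\omega\ge1/2$,
$$\mathbb E\sup_\tau\sum_t\langle u_t,\tau(s_t)\rangle\le C\int_0^\infty\mathbb E\,N_a^{1-\omega}\,da\le Cm^{1-\omega}\int_0^\infty2^{1/4}e^{-a^2/8}\,da\le3Cm^{1-\omega}.$$
This proves the upper bound.

**Lower bound.** Let $\mathcal S=\{1,\dots,m\}$, $v=Cm^{-\omega}$ and $\mathcal F=\{-v,0,v\}^{\mathcal S}$. Grouping the terms by the value of $s_t$ and using the Cauchy–Schwarz inequality gives $\mathfrak R_k(\mathcal F)\le v\min\{1,\sqrt{m/k}\}\le Ck^{-\omega}$.

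Assign an independent fair sign to each $s$. The corresponding environment draws $s$ uniformly and uses the task $\mu^\pm(-v,v,1/\sqrt{17n})$ with the sign of $s$. It has $r_\tau=0$ for some $\tau\in\mathcal F$.

The new $s$ is unseen with probability $(1-1/m)^T\ge1/e$, and then its sign is independent of the past data. Apply Lemma 13 with $N=n$ and $\zeta=\lambda=1$. Averaged over the signs, the excess risk is at least
$$\frac{c_nv}{e\sqrt{17}\,(1+e^{1/4})}\ge\frac{c_nCT^{-\omega}}{37}.$$
Since $0\in\mathcal F$, App. D also gives the bound $c_n\mathrm{Dis}(\nu)/20$. Combining the two proves the claim. ∎
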